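# Role Balance in Group Comparisons: A Birthday Law for the Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorization models for team games describe the interaction of two players by the inner product of their latent vectors. Such a model cannot directly express that players with the same role are redundant. We ask how many latent dimensions it needs when balanced teams win. Consider $n$ players, two roles and teams of size $L\ge4$, with $n$ at least a large multiple of $L^2$. We prove that predicting all but a small fraction $\epsilon$ of the games takes dimension $\Theta(\min\{n,L^2/\epsilon\})$, whereas one dimension with a negative sign predicts every game. The upper bound comes from random coloring and extends to every low-rank interaction matrix. The lower bound makes no assumption on norms or margins. With $r$ traits to balance, we show that a further factor $r$ is necessary, up to a logarithm. Finally, in the two-role case, squared loss barely rewards these accurate models: dimension $k$ explains at most an $O(k/n)$ fraction of the variance.

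## 1 Introduction

In online team games, the composition of a team matters as well as the skill of its members. A team usually needs a healer, but five healers will lose. Li, Cheng, Fujii, Hsieh and Hsieh [1] showed that pairwise interactions can greatly improve the prediction of such games. They also found redundancy in their data: most of their five worst hero pairs consist of heroes that do the same job.

To handle many players, they proposed Factorization HOI, in which players $i$ and $j$ interact through $\langle v_i,v_j\rangle$ with $v_i,v_j\in\mathbb R^k$. The interaction matrix is then positive semidefinite (PSD). Their sample complexity analysis covers all matrices of bounded nuclear norm, so it does not measure the cost of this restriction. The restriction matters for redundancy, because at most $k+1$ vectors in $\mathbb R^k$ can have pairwise negative inner products. This leads to two questions:

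- Can a factorization of bounded dimension predict an arbitrarily large league in which balanced teams win?
- If so, how must the dimension grow with the team size and the accuracy?

The answer to the first question is yes. By giving the players random colors, we obtain a PSD model that is exact on every team with no repeated color. The birthday bound then gives dimension $L^2/\epsilon$ for each negative eigenvalue.

Our main result answers the second question: for two roles, no choice of latent vectors and individual scores beats the birthday bound by more than a constant factor. The difficulty is that an accurate model only has to get signs right, so its scores may be heavy-tailed and far from the true ones. We show that it must nevertheless contain a low-rank PSD matrix that splits into a negative part and a very sparse part. We then bound the rank of any such matrix from below.

## 2 Problem Setting

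There are $n$ players, and a team is a set of $L$ of them. A game is a uniformly random ordered pair $(A,B)$ of disjoint teams. The team with the larger true score $s^*$ wins. The error of a score function $s$ is

$$R(s)=\Pr\big[s^*(A)\ne s^*(B),\ \ (s^*(A)-s^*(B))(s(A)-s(B))\le0\big].$$

Thus true draws are never counted as errors. We compare two models.

- **Gram model of dimension $k$.** This is Factorization HOI:
$$s(A)=\sum_{j\in A}w_j+\Big\|\sum_{j\in A}v_j\Big\|^2,\qquad w_j\in\mathbb R,\ v_j\in\mathbb R^k .$$
- **Signed model of dimensions $(k_0,r)$.** This is a Gram model of dimension $k_0$ minus $\|\sum_{j\in A}z_j\|^2$, where $z_j\in\mathbb R^r$. It covers every symmetric interaction matrix with $k_0$ positive and $r$ negative eigenvalues.

Let $k(\epsilon)$ be the least dimension of a Gram model with $R(s)\le\epsilon$.

In the **balance league with $r$ traits**, each vector in $\{\pm1\}^r$ is the trait vector $z_j$ of exactly $n/2^r$ players, and

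$$s^*(A)=-\Big\|\sum_{j\in A}z_j\Big\|^2 .$$

We call the case $r=1$ the **two-role league**. There, the team that is split more evenly between the roles wins.

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

## 3 Related Work

**Group comparisons.** The generalized Bradley–Terry model [2] and TrueSkill [3] add up individual scores. The pairwise and factorized models studied here are those of [1].

**Factorization machines.** Rendle [4] observed that a factorization machine can express any pairwise interactions if its dimension is large enough. Blondel et al. [5] and Lin et al. [6] discuss the PSD restriction and remove it with signed or asymmetric factors. We determine what keeping the restriction costs at a given prediction error.

**Limits of inner product embeddings.** Representing a complete bipartite graph without error takes linear dimension, both for inner products [7] and for thresholded distances [8]. Okuno et al. [9] show that inner products with individual biases approximate conditionally positive definite similarities, and always belong to that class. They also prove an $L^1$ approximation barrier for plain inner products. These results do not rule out a small misclassification rate, and Theorem 1 shows that one is attainable. Arvanitakis et al. [10] prove accuracy lower bounds for triplet embeddings whose dimension is below the true one. In our setting the true dimension is one and the obstruction is its sign. We know of no earlier tight trade-off between dimension, error and group size for this obstruction.

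**Other related work.** Encoding colors by the vertices of a simplex is standard [11]. We also use the Motzkin–Straus theorem [12] and Warren's bound on sign patterns [13, 14]. Lemma 2 is a rigidity statement in the spirit of Valiant [15]. The truncation in Lemma 1 follows a familiar approach to heavy-tailed U-statistics [16].

## 4 The cost of a positive semidefinite factorization

All proofs not given in this section are in the appendix.

### 4.1 Simulating Negative Interactions by Coloring

**Theorem 1.** *(Upper bound). If $s^*$ is a signed model of dimensions $(k_0,r)$, then*
$$k(\epsilon)\le\min\{n,\ k_0+rL^2/\epsilon\}.$$
*For the balance league, we also have $k(\epsilon)\le2^r+L^2/\epsilon$.*

The construction multiplies each $z_j$ by a random vertex of a regular simplex. Distinct vertices have inner product $-1$, which supplies the missing sign. For five-player teams and two roles, the proof gives error at most $20/(k+1)$ for any number of players. The first bound holds for every distribution over games.

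### 4.2 Dimension Analysis. Can we beat the birthday bound?

We now work in the balance league. A kernel is a symmetric real function on pairs of players. For independent uniform players $x,y$, write $\langle K,K'\rangle=\mathbb E[K(x,y)K'(x,y)]$ and $\|K\|^2=\langle K,K\rangle$. Define

$$H(x,y)=\langle z_x,z_y\rangle/\sqrt r .$$

Let $\tilde R(s)$ be the error when the $2L$ players of a game are drawn independently, with repeated players counted with multiplicity. A repetition has probability at most $2L^2/n$, so

$$\tilde R(s)\le R(s)+2L^2/n. \tag{1}$$

**Lemma 1.** *(Structure of accurate models). There is an absolute constant $\alpha\in(0,1]$ with the following property. Let $L\ge C$, $r\le L$ and $0<\delta\le c$. If a Gram model of dimension $k$ has $\tilde R\le\delta$, then there are kernels $T,S$ such that $T+S$ is PSD of rank at most $k$, and*
$$\|T\|=1,\qquad\langle T,H\rangle\le-\alpha,\qquad\Pr[S(x,y)\neq0]\le C\delta/L^2 .$$

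In the coloring construction, $T$ corresponds to the true interaction and $S$ is supported on pairs of the same color. Lemma 1 finds this shape in every accurate model. The next lemma shows that the shape forces high rank.

**Lemma 2.** *(Sparse corrections have high rank). For each $\alpha\in(0,1]$ there is $c_\alpha>0$ with the following property. Suppose that $T+S$ is PSD of rank at most $k$, that $\|T\|=1$ and $\langle T,H\rangle\le-\alpha$, and that $\Pr[S\ne0]\le p$, where $0<p\le c_\alpha/r^2$. Then*
$$k\ge\frac{c_\alpha}{p}\max\Big\{1,\frac r{\log(1/p)}\Big\}.$$

These lemmas lead to our main results.

**Theorem 2.** *(Two roles). In the two-role league with $L\ge4$ and $n\ge CL^2$, every $0\le\epsilon\le c$ satisfies*
$$c\min\{n,L^2/\epsilon\}\ \le\ k(\epsilon)\ \le\ \min\{n,L^2/\epsilon\}.$$

In particular, a dimension below a small multiple of $L^2$ leaves a constant fraction of the games mispredicted, however much training data is available.

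**Theorem 3.** *(Many traits). In the balance league with $L\ge C$, $1\le r\le L$, $0<\epsilon\le c$ and $n\ge L^2/\epsilon$,*
$$k(\epsilon)\ge c\,\frac{L^2}{\epsilon}\max\Big\{1,\frac r{\log(L/\epsilon)}\Big\}.$$

In this range, Theorems 1 and 3 give $k(\epsilon)=\Theta(L^2/\epsilon)$ whenever $2^r\le L^2/\epsilon$. For larger $r$, they show that $rL^2/\epsilon$ is optimal up to a logarithmic factor.

### 4.3 Squared Loss

Li et al. [1] consider both measured and binary outcomes, and their guarantee under noise uses squared loss. For this loss, the required dimension is linear in $n$.

**Theorem 4.** *(Squared loss). Consider the two-role league with $n\ge2L\ge4$. Let $o$ be either $s^*(A)-s^*(B)$ or its sign, with $\operatorname{sgn}0=0$. Every Gram model of dimension $k$ satisfies*
$$\mathbb E\big(s(A)-s(B)-o\big)^2\ge\Big(1-\frac{32(k+2)}n\Big)\mathbb E\,o^2 .$$

When $L^2\ll k\ll n$, some Gram model predicts almost every winner. Yet no Gram model of that dimension has appreciably smaller squared loss than the zero predictor.

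## 5 Conclusions

A PSD factorization can predict role balance in a dimension independent of the number of players. The cost is $\Theta(L^2/\epsilon)$ dimensions in place of a single signed one. This supports allowing signed coordinates in models of team games.

We have not optimized the constants in the lower bounds, so they give orders of growth rather than numerical guidance for $L=5$. Theorem 2 does not cover teams of size two or three, and the logarithmic gap in Theorem 3 remains open.

## 6 Appendix: Proofs

### 6.1 Proof of Theorem 1

Adding a large multiple of the identity makes the interaction matrix PSD and shifts all team scores equally. Hence dimension $n$ gives zero error.

Let $q=\lceil L^2/\epsilon\rceil$. Choose $e_1,\dots,e_q\in\mathbb R^{q-1}$ with $\langle e_a,e_b\rangle=q\mathbf 1[a=b]-1$. Give each player $j$ an independent uniform color $\chi_j\in[q]$, and set

$$v'_j=(v_j,\ z_j\otimes e_{\chi_j}),\qquad w'_j=w_j-q\|z_j\|^2 .$$

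This Gram model has dimension $k_0+r(q-1)$, and its score is

$$s^*(A)+q\sum_{i\ne j\in A}\mathbf 1[\chi_i=\chi_j]\langle z_i,z_j\rangle .$$

In any fixed game, two teammates share a color with probability at most $L(L-1)/q\le\epsilon$. Averaging over games shows that some coloring has error at most $\epsilon$.

For the balance league, let $N=2^rq$ be the least multiple of $2^r$ that is at least $L^2/\epsilon$. Use this value of $q$, and label player $j$ by $(z_j,\chi_j)$. Two distinct random players share a label with probability at most $1/N$.

Let $Z$ be the $N\times r$ matrix listing the traits of the labels. Since $Z^\top Z=NI$, the matrix $NI-ZZ^\top$ is the Gram matrix of $N$ vectors in $\mathbb R^N$. Give each player the vector of its label, and put $w_j=-N$. This model is exact on teams with distinct labels, and the same averaging applies. ∎

### 6.2 Proof of Lemma 1

Fix a pairing $x\leftrightarrow\bar x$ of the players with $z_{\bar x}=-z_x$, and define

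$$K(x,y)=\langle v_x-v_{\bar x},\,v_y-v_{\bar y}\rangle .$$

This kernel is PSD of rank at most $k$. Both $K$ and $H$ change sign when one argument is replaced by its partner. We will use

$$\mathbb E_yH(x,y)^2=1\ \text{ for every }x,\qquad H^2\le r,\qquad\mathbb EH^4\le3 .$$

Let $a=\lfloor L/2\rfloor$ and $b=\lceil L/2\rceil$. Draw independent uniform players $x_1,\dots,x_a,y_1,\dots,y_b$, which we call the sample. Put

$$G_{ij}=K(x_i,y_j),\quad G^*_{ij}=H(x_i,y_j),\quad X=\sum_{i,j}G_{ij},\quad Y=\sum_{i,j}G^*_{ij}.$$

With $P=\sum_iz_{x_i}$ and $Q=\sum_jz_{y_j}$, we have $Y=\langle P,Q\rangle/\sqrt r$. Given the sample, let $\beta$ be the probability that an independent team has true score strictly between $-\|P+Q\|^2$ and $-\|P-Q\|^2$. We need three auxiliary lemmas.

**Lemma 3.** *(Four teams). $4\tilde R\ge\mathbb E\big[\beta\,\mathbf 1[XY\ge0]\big]$.*

*Proof.* Each of the teams $(x,y)$, $(\bar x,\bar y)$, $(x,\bar y)$, $(\bar x,y)$ consists of independent uniform players. The first two have true score $-\|P+Q\|^2$, and the last two have true score $-\|P-Q\|^2$. Expanding the squares gives

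$$s(x,y)+s(\bar x,\bar y)-s(x,\bar y)-s(\bar x,y)=2X .$$

If $Y=0$, then $\beta=0$. If $Y\ne0$ and $XY\ge0$, then two of the four teams satisfy $s^*(A_1)<s^*(A_2)$ and $s(A_1)\ge s(A_2)$. Against an opponent whose true score lies strictly between theirs, one of these two teams has its game mispredicted. A union bound over the four games finishes the proof. ∎

**Lemma 4.** *(Anti-concentration). For every $\tau>0$ there is $\theta>0$ such that, if $L\ge1/\theta$ and $r\le L$, then for all $i,j$ and all values of $x_i,y_j$,*
$$\Pr\big[\,|Y|<\theta L\ \text{ or }\ \beta<\theta\ \big|\ x_i,y_j\big]\le\tau .$$

*Proof.* Otherwise there is a sequence of counterexamples with $\theta\to0$ and $L\to\infty$, in which $r$ is constant or tends to infinity. Define

$$\Gamma_\pm=\frac{\|P\pm Q\|^2-Lr}{L\sqrt r}=\frac1{\sqrt r}\sum_{t=1}^r\Big(\frac{(P_t\pm Q_t)^2}{L}-1\Big).$$

Whatever the values of $x_i,y_j$, deleting them from $P,Q$ changes $\Gamma_\pm$ by at most $(4\sqrt{Lr}+4r)/(L\sqrt r)\le8/\sqrt L$ in root mean square. The conditioning therefore does not affect limit laws.

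Without conditioning, the $r$ pairs $(P_t+Q_t,P_t-Q_t)/\sqrt L$ are independent. Their moments of each order are bounded, and each pair converges to two independent standard normals. Hence $\Gamma_+,\Gamma_-$ converge jointly to independent variables with a common continuous distribution function $\Phi$. The limit is a normalized $\chi^2_r$ law for constant $r$, and is $N(0,2)$ for $r\to\infty$ by Lyapunov's theorem.

The opponent's normalized squared trait sum has the same limit, and its distribution function converges uniformly to $\Phi$. Thus

$$Y/L=(\Gamma_+-\Gamma_-)/4,\qquad\beta=|\Phi(\Gamma_+)-\Phi(\Gamma_-)|+o(1).$$

Neither limit has an atom at zero, a contradiction. ∎

**Lemma 5.** *(From signs to correlation). There are absolute constants $\eta,c_1>0$ such that the following holds for $L\ge C$ and $r\le L$. Let*
$$\mathcal E=\{\langle G,G^*\rangle_F\ge-\eta L\|G\|_F\}.$$
*There is an event $\mathcal A$ with $\Pr[\mathcal A\mid x_i,y_j]\ge0.97$ for all $i,j$, such that $\tilde R\ge c_1\Pr[\mathcal A\cap\mathcal E]$.*

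*Proof.* Replace each member of the sample by its partner independently with probability $1/2$. Record the choices by sign vectors $\xi,\xi'$, and write $\Pr_\xi$ for probability over them. This preserves the law of the sample. Within this proof, $X,Y,\beta$ refer to the modified sample, so $X=\xi^\top G\xi'$ and $Y=\xi^\top G^*\xi'$.

Take $\theta_1$ from Lemma 4 with $\tau=1/3200$. Put $\eta=\theta_1/128$ and $c_0=\eta^2/3600$. Take $\theta_2$ from Lemma 4 with $\tau=c_0/200$. Let $\mathcal A$ be the event that

$$\|G^*\|_F\le10L,\qquad\Pr\nolimits_\xi[|Y|<\theta_1L]\le\tfrac1{32},\qquad\Pr\nolimits_\xi[\beta<\theta_2]\le\tfrac{c_0}2 .$$

Given $x_i,y_j$, each condition fails with probability at most $0.01$ by Markov's inequality. For the first one, use $\mathbb E[\|G^*\|_F^2\mid x_i,y_j]\le ab+r\le L^2$.

Fix a sample in $\mathcal A\cap\mathcal E$ with $G\ne0$. We have $\mathbb E_\xi X^2=\|G\|_F^2$. Two applications of Khintchine's inequality give $\mathbb E_\xi X^4\le9\|G\|_F^4$, and likewise for $Y$. By Paley–Zygmund, $\Pr_\xi[|X|\ge\|G\|_F/2]\ge1/16$. Hence

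$$\mathbb E_\xi|XY|\ge\theta_1L\|G\|_F/64=2\eta L\|G\|_F .$$

Since $\mathbb E_\xi XY=\langle G,G^*\rangle_F\ge-\eta L\|G\|_F$, we obtain

$$\mathbb E_\xi(XY)_+\ge\tfrac\eta2L\|G\|_F,\qquad\mathbb E_\xi(XY)^2\le900L^2\|G\|_F^2 .$$

Cauchy–Schwarz now gives $\Pr_\xi[XY\ge0]\ge c_0$, which also holds when $G=0$. So $\mathbb E_\xi[\beta\mathbf 1[XY\ge0]]\ge\theta_2c_0/2$ on $\mathcal A\cap\mathcal E$, and Lemma 3 applies. ∎

**Proof (of Lemma 1).** For a kernel $\psi$, write $N_\psi=\sum_{i,j}\psi(x_i,y_j)$. Terms that share neither a row nor a column are independent, so

$$\operatorname{Var}N_\psi\le ab\,\mathbb E\psi^2+ab(L-2)\,\mathbb E_x(\mathbb E_y\psi)^2. \tag{2}$$

For a set $D$ of pairs of players, let $G^*_D$ keep the entries of $G^*$ with $(x_i,y_j)\in D$ and be zero elsewhere. If $D$ has probability at most $\gamma$, then $\mathbb E[H^2\mathbf 1_D]\le\sqrt{3\gamma}$. Treating row $i$ and column $j$ separately gives $\mathbb E[\|G_D^*\|_F^2\mid x_i,y_j]\le\sqrt\gamma L^2+2L$. We can therefore fix an absolute $\gamma\in(0,1)$ such that, for $L\ge C$ and every such $D$,

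$$\Pr\big[\|G^*_D\|_F>\eta L/2\ \big|\ x_i,y_j\big]\le0.01. \tag{3}$$

*Step 1: choosing a scale.* Choose $t\ge0$ with $\Pr[|K|>t]\le\gamma\le\Pr[|K|\ge t]$. Put $D=\{|K|>t\}$ and $\mathcal A'=\mathcal A\cap\{\|G_D^*\|_F\le\eta L/2\}$. Then $\Pr[\mathcal A'\mid x_i,y_j]\ge0.96$. On $\mathcal A'$, applying Cauchy–Schwarz on $D$ and on its complement gives

$$\langle G,G^*\rangle_F\ge-\tfrac\eta2L\|G\|_F-5tL^2 .$$

Let $h=10tL/\eta$. Then $\mathcal A'\cap\{\|G\|_F\ge h\}\subseteq\mathcal E$. For $\delta\le c_1/100$, Lemma 5 yields

$$\Pr[\mathcal A',\ \|G\|_F\ge h]\le\delta/c_1,\qquad\Pr[\|G\|_F\ge h]\le0.05. \tag{4}$$

In particular $t>0$. Rescale $K$ so that $t=1$.

*Step 2: removing heavy players.* Let $\phi=\min\{K^2/h^2,1\}$. Since $N_\phi\ge1$ implies $\|G\|_F\ge h$, we have $\Pr[N_\phi\ge1]\le0.05$.

Call $x$ heavy if $\mathbb E_y\phi(x,y)>8/a$. If $x_i$ is heavy, its row of $N_\phi$ has conditional mean $\mu>8$ and variance at most $\mu$. By Chebyshev's inequality, the row sums to at least $1$ with probability at least $1/2$. So some $x_i$ is heavy with probability at most $0.1$, and at most a $1/a$ fraction of the players are heavy.

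Let $K'$ be $K$ with the rows and columns of heavy players set to zero. It is still PSD of rank at most $k$. Define

$$T=K'\,\mathbf 1[|K'|<h],\qquad S=K'-T .$$

*Step 3: the sizes of $T$ and $S$.* Let $\psi$ be either $T^2/h^2$ or $\mathbf 1[S\ne0]$. Then $0\le\psi\le\phi$, and $\mathbb E_y\psi(x,y)\le8/a$ for every $x$. By (2), $\operatorname{Var}N_\psi\le17\,\mathbb EN_\psi$. If $\mathbb EN_\psi>100$, Chebyshev's inequality would give $\Pr[N_\phi\ge1]>1/2$. Hence $\mathbb EN_\psi\le100$.

The first choice of $\psi$ gives $\|T\|^2\le100h^2/(ab)\le C$. For the second choice,

$$\mathbb EN_\psi^2\le117\,\mathbb EN_\psi,\qquad\mathbb E[N_\psi\mathbf 1_{\mathcal A'}]\ge0.96\,\mathbb EN_\psi ,$$

where the last inequality conditions on $x_i,y_j$ in each term. Cauchy–Schwarz gives $\Pr[\mathcal A',N_\psi\ge1]\ge c\,\mathbb EN_\psi$. By (4), $\Pr[S\ne0]\le C\delta/L^2$.

*Step 4: negative correlation.* The set $D'=\{T\ne K\}$ has probability at most $2/a+C\delta/L^2\le\gamma$. For large $L$, the following events hold together with probability at least $0.9$:

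- $\mathcal E$ fails, by Lemma 5;
- $\|G^*_{D'}\|_F\le\eta L/2$, by (3);
- at least $\gamma ab/2$ entries of $G$ have absolute value at least $1$, by (2) and the choice of $t$.

Since $T$ vanishes on $D'$, on these events

$$N_{TH}=\langle G,G^*\rangle_F-\langle G,G^*_{D'}\rangle_F\le-\tfrac\eta2L\|G\|_F\le-cL^2 .$$

Here $TH$ is the pointwise product. By (2) and Cauchy–Schwarz, $\operatorname{Var}N_{TH}\le ab(r+L)\|T\|^2\le CL^3$. Therefore

$$ab\,\langle T,H\rangle=\mathbb EN_{TH}\le-cL^2+CL^{3/2},$$

and $\langle T,H\rangle\le-c$ for large $L$. Dividing $T$ and $S$ by $\|T\|\in(0,C]$ completes the proof. ∎

### 6.3 Proof of Lemma 2

Draw $m$ independent uniform players $x_1,\dots,x_m$. We will use two values of $m$. Taking $c_\alpha$ small ensures that both are at least $C_\alpha r^2$, with $C_\alpha$ as large as we need.

Let $M=((T+S)(x_i,x_j))_{i,j}$, which is PSD of rank at most $k$. Let $\hat T$ have entries $T(x_i,x_j)$ off the diagonal and zeros on it. Put $\hat S=M-\hat T$. Let $Z$ be the $m\times r$ matrix with rows $z_{x_i}/\sqrt m$, so that $\|Z\|_F^2=r$.

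With probability at least $3/4$, all of the following hold:

- (a) $\|\hat T\|_F\le4m$;
- (b) $\hat S$ has at most $16pm^2$ nonzero off-diagonal entries;
- (c) $\|Z\|_{\rm op}\le2$;
- (d) $\operatorname{tr}(Z^\top\hat TZ)\le-\alpha m\sqrt r/2$.

Indeed, each fails with probability at most $1/16$. For (a) and (b), this is Markov's inequality. For (c), use $\mathbb E\|Z^\top Z-I\|_F^2\le r^2/m$. For (d), the trace equals $\frac{\sqrt r}m\sum_{i\ne j}(TH)(x_i,x_j)$, and this sum has mean at most $-\alpha m(m-1)$ and variance at most $2m^2r+4m^3$.

*The large eigenspace of $\hat S$ captures part of $Z$.* Assume (a)–(d), and put $\lambda=\alpha m/(4\sqrt r)$. Let $\Pi$ project onto the eigenvectors of $\hat S$ with eigenvalue at least $\lambda$. Write $Z_1=\Pi Z$ and $Z_0=Z-Z_1$.

Since $M$ is PSD, we have $\hat T\succeq-\hat S$, and so $\operatorname{tr}(Z_0^\top\hat TZ_0)\ge-\lambda r$. Also $ZZ^\top-Z_0Z_0^\top=Z_1Z^\top+Z_0Z_1^\top$ has Frobenius norm at most $4\|Z_1\|_F$. By (a) and (d),

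$$\alpha m\sqrt r/4\le16m\|Z_1\|_F .$$

Set $F=\hat S^2(\hat S^2+\lambda^2I)^{-1}$ and $\kappa=\alpha^2/8192$. Then $\Pi/2\preceq F\preceq I$, and hence

$$\operatorname{tr}(Z^\top FZ)\ge\kappa r. \tag{5}$$

The matrix $\hat S$ is within Frobenius distance $4m$ of a matrix of rank at most $k$. By Eckart–Young, its squared singular values beyond the largest $k$ sum to at most $16m^2$. Thus

$$\operatorname{tr}F\le k+16m^2/\lambda^2=k+256r/\alpha^2 .$$

It is now enough to find an outcome satisfying (a)–(d) with $\operatorname{tr}F\ge\kappa m/8$. That gives $k\ge\kappa m/16$.

*First choice: $m=\lfloor\kappa/(32p)\rfloor$.* By (b), at most $\kappa m/2$ rows of $\hat S$ have a nonzero off-diagonal entry. Every other index forms a $1\times1$ block of $\hat S$, and so of $F$. Each row of $Z$ has squared norm $r/m$. Therefore (5) gives

$$\kappa r\le\frac rm\Big(\frac{\kappa m}2+\operatorname{tr}F\Big).$$

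So $\operatorname{tr}F\ge\kappa m/2$, which proves $k\ge c_\alpha/p$.

*Second choice: $m=\lfloor\zeta r/(p\log(1/p))\rfloor$.* Here $\zeta\in(0,1]$ depends only on $\alpha$ and is fixed below. We may assume $pm\ge1$, since otherwise the first bound suffices. Note that $m\le p^{-2}$.

Let $\mathcal F$ be the set of matrices $U^2(U^2+\lambda^2I)^{-1}$ of trace at most $\kappa m/8$, where $U$ is symmetric with at most $16pm^2$ nonzero off-diagonal entries. This set does not depend on the sample. We construct a net for it using the following bound [13, 14]: any $N\ge D$ real polynomials of degree at most $d$ in $D$ variables realize at most $(CdN)^D$ patterns in $\{-,0,+\}^N$.

There are at most $(m^2+1)^{16pm^2}$ off-diagonal supports for $U$. Each leaves at most $17pm^2$ free entries, including the diagonal. The entries of $U^2(U^2+\lambda^2I)^{-1}$ lie in $[-1,1]$. They are ratios of polynomials of degree at most $2m$, with positive denominator $\det(U^2+\lambda^2I)$.

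Compare every entry with every multiple of $m^{-2}$ in $[-1,1]$. This takes at most $3m^4$ polynomials. Two matrices with the same pattern differ by at most $1/m$ in operator norm. So $\mathcal F$ contains a $1/m$-net of size at most

$$\exp(Cpm^2\log m)\le\exp(2C\zeta mr)\le\exp(\kappa mr/32),$$

where the last inequality fixes $\zeta$.

Fix $F'$ in the net. Let $\sigma$ be a uniform sign vector and $g$ a standard Gaussian vector in $\mathbb R^m$. Since $0\preceq F'\preceq I$,

$$\mathbb Ee^{\sigma^\top F'\sigma/4}=\mathbb Ee^{\langle\sigma,F'^{1/2}g\rangle/\sqrt2}\le\mathbb Ee^{g^\top F'g/4}=\det(I-F'/2)^{-1/2}\le e^{\operatorname{tr}F'/2}.$$

The columns of $\sqrt mZ$ are independent uniform sign vectors. Hence

$$\Pr\big[\operatorname{tr}(Z^\top F'Z)\ge\kappa r/2\big]\le e^{\kappa mr/16-\kappa mr/8}=e^{-\kappa mr/16}.$$

If (a)–(d) hold and $\operatorname{tr}F\le\kappa m/8$, then $F\in\mathcal F$. By (5), some $F'$ in the net has $\operatorname{tr}(Z^\top F'Z)\ge\kappa r-r/m\ge\kappa r/2$. By the union bound, this has probability at most $e^{-\kappa mr/32}<3/4$. So the required outcome exists, and $k\ge c_\alpha r/(p\log(1/p))$. ∎

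### 6.4 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, suppose that $R(s)\le\epsilon$, and put $\delta=\epsilon+2L^2/n$. By (1), $\tilde R\le\delta$. The hypotheses make $\delta$ smaller than any constant we need. Since $L^2/\delta\ge\frac13\min\{n,L^2/\epsilon\}$, it suffices to prove $k\ge cL^2/\delta$.

For $L$ above an absolute constant $L_0$, this follows from Lemmas 1 and 2 with $r=1$ and $p=C\delta/L^2$.

For $4\le L\le L_0$, we use Lemma 3. Condition on all $L$ sampled players having role $+1$, which has probability $2^{-L}$. Then $Y>0$, and the two true scores are $-L^2$ and $-(b-a)^2$. The score $-(L-2)^2$ lies strictly between them, so $\beta\ge2^{-L}$.

Let $U,U'$ be independent sums of $ab$ independent copies of $v_x-v_{\bar x}$, where $x$ is uniform among players of role $+1$. Join two points of their common support when their inner product is negative. This graph has no loops and no clique of size $k+2$. By Motzkin–Straus [12], two independent draws from any distribution on such a graph are adjacent with probability at most $1-1/(k+1)$. Thus $\Pr[\langle U,U'\rangle\ge0]\ge1/(k+1)$.

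Split $U$ into $b$ blocks of $a$ terms, and $U'$ into $a$ blocks of $b$ terms. Then $\langle U,U'\rangle$ is a sum of $ab$ variables, each with the conditional law of $X$. So the conditional probability of $X\ge0$ is at least $1/(ab(k+1))$. Lemma 3 gives

$$\delta\ge\frac{4^{-L-1}}{ab(k+1)}.$$

Since $L\le L_0$ and $\delta$ is small, $k\ge cL^2/\delta$. ∎

### 6.5 Proof of Theorem 3

If $R(s)\le\epsilon$, then $\tilde R\le3\epsilon$ by (1). Lemma 1 provides $T,S$ with $p=C\epsilon/L^2$, where we may take $C\ge1$. Since $r\le L$ and $\epsilon$ is small, $p\le c_\alpha/r^2$. Apply Lemma 2 and use $\log(1/p)\le2\log(L/\epsilon)$. ∎

### 6.6 Proof of Theorem 4

Put $k'=k+2$. We may assume $32k'<n$. Let $\mathcal W$ be the space of symmetric matrices with zero diagonal and zero row sums. For $W\in\mathcal W$, define

$$f_W(A,B)=\sum_{i,j\in A}W_{ij}-\sum_{i,j\in B}W_{ij}.$$

The true score difference is $f_{W^*}$, where $W^*_{ij}=-z_iz_j-\frac1{n-1}$ for $i\ne j$. We have $W^*\in\mathcal W$ and $\|W^*\|_F^2=n(n-1)-\frac n{n-1}\ge n^2/2$.

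Choose $d\in\mathbb R^n$ so that the off-diagonal part $W$ of

$$M_{ij}=\langle v_i,v_j\rangle-d_i-d_j$$

lies in $\mathcal W$. This is possible because $(n-2)I+\mathbf 1\mathbf 1^\top$ is invertible. The matrix $M$ has rank at most $k'$ and is PSD on $\mathbf 1^\perp$. The predicted score difference is $f=f_W+g$, where $g$ is a difference of sums of individual scores.

*Correlation of the matrices.* Let $\Pi$ project onto the column space of $M$. From $M=\Pi M$ we get

$$(1-\Pi_{ii})M_{ii}=\sum_{j\ne i}\Pi_{ij}W_{ji},\qquad\sum_{j\ne i}\Pi_{ij}^2=\Pi_{ii}(1-\Pi_{ii})\le\tfrac14 .$$

So if $\Pi_{ii}\le1/2$, then $|M_{ii}|$ is at most the norm of row $i$ of $W$. At most $2k'$ players have $\Pi_{ii}>1/2$. Place them in a set $J$ of at most $4k'$ players that contains equally many of each role.

The vector $z$ with its entries in $J$ set to zero is orthogonal to $\mathbf 1$. Therefore

$$-\sum_{i,j\notin J}z_iz_jW_{ij}\le\sum_{i\notin J}M_{ii}\le\sqrt n\,\|W\|_F .$$

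At most $8k'n$ entries have an index in $J$. Hence

$$\langle W,W^*\rangle_F=-z^\top Wz\le(\sqrt n+\sqrt{8k'n})\|W\|_F\le\rho\,\|W\|_F\|W^*\|_F,\qquad\rho^2=32k'/n. \tag{6}$$

*Correlation of the predictions.* For $W'\in\mathcal W$ and a pair $e$, the entries of $W'$ on unordered pairs that meet $e$ in one player sum to $-2W'_e$. Those on pairs disjoint from $e$ sum to $W'_e$. The entries on pairs that contain a given player sum to zero, as do those on pairs that avoid the player. Since the law of a game is invariant under permutations of the players, there is $\nu\ge0$ such that

$$\mathbb Ef_{W'}^2=\nu\|W'\|_F^2,\qquad\mathbb E[f_{W'}g]=0\qquad\text{for all }W'\in\mathcal W .$$

In particular $\sqrt\nu\,\|W\|_F\le\|f\|_2$, where $\|\cdot\|_2$ is the root mean square over games.

The outcome $o$ is invariant under permutations that preserve or exchange the two roles. These act transitively on the players. So the numbers $\mathbb E[o(\mathbf 1_{i\in A}-\mathbf 1_{i\in B})]$ are all equal, and they sum to zero. Thus $\mathbb E[og]=0$.

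The same permutations have two orbits on pairs, and the entries of any $W'\in\mathcal W$ sum to zero. Hence $\mathbb E[of_{W'}]=\mu\langle W',W^*\rangle_F$ for some $\mu$ that does not depend on $W'$. Taking $W'=W^*$ shows that $0\le\mu\le\sqrt\nu\,\|o\|_2/\|W^*\|_F$.

With (6), this gives $\mathbb E[of]\le\rho\|o\|_2\|f\|_2$. Therefore

$$\mathbb E(f-o)^2\ge\|o\|_2^2-2\rho\|o\|_2\|f\|_2+\|f\|_2^2\ge(1-\rho^2)\|o\|_2^2 .\qquad∎$$
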